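# Exact Asymptotic Speedup of Over-Relaxation in Proximal Generalized ADMM without Calmness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal generalized alternating direction method of multipliers (p-GADMM) is usually run with a relaxation factor $\rho>1$, although its standard descent estimate is strongest at $\rho=1$. We determine the effect of $\rho$ on semialgebraic convex programs, which include semidefinite programs, when the calmness condition behind linear convergence fails. If the KKT point is unique, the worst-case number of iterations needed to reach distance $\varepsilon$ is $(1+o(1))\,C\varepsilon^{1-p}/\rho$, with $C$ and $p>1$ independent of $\rho\in(0,2)$. The dual step-length $\tau$ of the semi-proximal ADMM obeys the same law with $\sqrt\tau$ in place of $\rho$, after a rescaling of the penalty and proximal terms. Without uniqueness, every run converges either linearly or at an exact power order, and in the second case a change of $\rho$ asymptotically changes only the speed along the path. For arbitrary KKT sets we also prove the worst-case law at all orders up to $1/k$. The proximal terms may be singular.

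## 1 Introduction

Let $\mathcal X,\mathcal Y,\mathcal Z$ be Euclidean spaces. We study the convex composite program
$$\min\{f(y)+g(z)\ :\ \mathcal A^*y+\mathcal B^*z=c\},\tag{1.1}$$
with closed proper convex functions $f,g$, linear maps $\mathcal A:\mathcal X\to\mathcal Y$ and $\mathcal B:\mathcal X\to\mathcal Z$, and $c\in\mathcal X$. For $\sigma>0$, its augmented Lagrangian is
$$\mathcal L_\sigma(y,z;x)=f(y)+g(z)-\langle x,\mathcal A^*y+\mathcal B^*z-c\rangle+\tfrac\sigma2\|\mathcal A^*y+\mathcal B^*z-c\|^2 .$$
Write $w=(y,z,x)\in\mathcal W:=\mathcal Y\times\mathcal Z\times\mathcal X$, and let $\mathcal S,\mathcal T\succeq0$ be self-adjoint.

There are two common ways to lengthen the steps of the ADMM. The semi-proximal ADMM (sPADMM) of Fazel et al. [8] uses a dual step-length $\tau\in(0,(1+\sqrt5)/2)$. From $w^0\in\mathcal W$ it computes, for $k\ge1$,
$$\begin{cases}
y^k=\arg\min_y\ \mathcal L_\sigma(y,z^{k-1};x^{k-1})+\frac12\|y-y^{k-1}\|_{\mathcal S}^2,\\
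z^k=\arg\min_z\ \mathcal L_\sigma(y^k,z;x^{k-1})+\frac12\|z-z^{k-1}\|_{\mathcal T}^2,\\
x^k=x^{k-1}-\tau\sigma(\mathcal A^*y^k+\mathcal B^*z^k-c).
\end{cases}\tag{1.2}$$
The p-GADMM of Xiao, Chen & Li [20], which builds on Eckstein & Bertsekas [7], uses a relaxation factor $\rho\in(0,2)$. From $\tilde w^1=w^0$ it computes
$$\begin{cases}
y^k=\arg\min_y\ \mathcal L_\sigma(y,\tilde z^k;\tilde x^k)+\frac12\|y-\tilde y^k\|_{\mathcal S}^2,\\
x^k=\tilde x^k-\sigma(\mathcal A^*y^k+\mathcal B^*\tilde z^k-c),\\
z^k=\arg\min_z\ \mathcal L_\sigma(y^k,z;x^k)+\frac12\|z-\tilde z^k\|_{\mathcal T}^2,\\
\tilde w^{k+1}=\tilde w^k+\rho(w^k-\tilde w^k).
\end{cases}\tag{1.3}$$

Experiments have long favored $\rho>1$; see [4, 20]. The general theory does not explain this, because the guaranteed decrease per step is proportional to $\rho(2-\rho)$. Under calmness, Han, Sun & Zhang [11] proved linear convergence of (1.2). Wang & Xiao [19] treated (1.3) with positive definite proximal terms, and their estimate also deteriorates as $\rho\to2$.

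A gain from over-relaxation has been proved when one function is smooth and strongly convex [10, 17]. Relaxation also appears as a change of time in the continuous limits of [9, 21], which require $\sigma\to\infty$.

For semidefinite programs, strict complementarity at the limit gives linear convergence [6], so the asymptotically slow instances are the degenerate ones. Under an error bound of Hölder exponent $1/p<1$, Borwein, Li & Tam [3] bound the error of averaged iterations by $O(k^{-1/(2(p-1))})$. Closest in spirit to our work, Kang & Yang [13] describe the slow drift of the ADMM near singular solutions of semidefinite programs through second-order limit dynamics. To our knowledge, the actual dependence of the error on $\rho$ and $\tau$ has not been determined in this regime.

We determine it for semialgebraic $f$ and $g$, at any fixed $\sigma$, with no smoothness or strong convexity.

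- If the KKT point is unique and calmness fails, the worst-case error of (1.3) is asymptotic to $\Gamma(\rho k)^{-1/(p-1)}$, with $\Gamma$ independent of $\rho$ (Theorem 3.1). Relaxation thus divides the iteration count by exactly $\rho$. The exponent is twice the one in [3].
- A dual step-length $\tau$ is worth exactly a relaxation factor $\sqrt\tau<1.273$ (Corollary 1).
- For arbitrary KKT sets, both laws hold along every run that is not linearly convergent (Theorem 3.2). The law for $\rho$ also holds in the worst case at all orders up to $1/k$ (Theorem 3.3).

Section 2 collects notation and known facts. Section 3 shows that the rescaled iterates follow homogeneous monotone flows and derives the main results. Section 4 concludes.

## 2 Preliminaries

### 2.1 Notations and basic concepts

For $\mathcal Q\succeq0$ we write $\langle u,v\rangle_{\mathcal Q}=\langle u,\mathcal Qv\rangle$, with seminorm $\|\cdot\|_{\mathcal Q}$ and distance $\operatorname{dist}_{\mathcal Q}$. The relation $a_k\sim b_k$ means $a_k/b_k\to1$, and $a_k\asymp b_k$ means that this ratio eventually stays between two positive constants. The KKT operator
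$$F(w):=\big(\partial f(y)-\mathcal Ax,\ \ \partial g(z)-\mathcal Bx,\ \ \mathcal A^*y+\mathcal B^*z-c\big)$$
is maximal monotone, and $\Omega:=F^{-1}(0)$ is the KKT set. The following is assumed throughout.

**Assumption 2.1.** The functions $f,g$ are semialgebraic, $\Omega\neq\varnothing$, $\mathcal S+\mathcal A\mathcal A^*\succ0$ and $\mathcal T+\mathcal B\mathcal B^*\succ0$.

The last two conditions make the subproblems strongly convex. The map $F^{-1}$ is *calm* at $0$ for $\bar w\in\Omega$ if $\operatorname{dist}(w,\Omega)\le C\operatorname{dist}(0,F(w))$ for some $C$ and all $w$ near $\bar w$.

**Lemma 2.1.** Let $(a,b),(a',b')\in\operatorname{gph}F$, $w=(y,z,x):=a-a'$ and $\beta:=\|b-b'\|$. Then
$$\|\mathcal A^*y+\mathcal B^*z\|\le\beta,\qquad|\langle x,\mathcal B^*z\rangle|\le2\beta\|w\|.$$

*Proof.* The last block of $F$ gives the first bound. By monotonicity of $\partial f$ and $\partial g$, both $\langle x,\mathcal A^*y\rangle$ and $\langle x,\mathcal B^*z\rangle$ are at least $-\beta\|w\|$. Their sum is at most $\beta\|w\|$. ∎

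### 2.2 Semialgebraic functions and monotone flows

**Proposition 2.1** ([2, 15]).

(i) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. This covers $\operatorname{gph}F$ and, by Carathéodory's theorem, convex hulls. A semialgebraic family of nonempty sets has a semialgebraic selection.

(ii) For a semialgebraic function $h(\xi,s)$, $s>0$, there is a finite set $P\subset\mathbb Q$ with the following property. For each $\xi$, either $h(\xi,s)=0$ for all small $s$, or $h(\xi,s)\sim Cs^q$ as $s\downarrow0$ for some $C\ne0$ and $q\in P$.

(iii) A bounded semialgebraic curve $\gamma(s)$ is $C^1$ for small $s>0$, has a limit as $s\downarrow0$, and satisfies $s\gamma'(s)\to0$.

**Proposition 2.2** ([5, 16]). Let $N$ be maximal monotone on a Euclidean space.

(i) The sets $\operatorname{cl}\operatorname{dom}N$ and $N^{-1}(0)$ are closed and convex. The inclusion $\dot v\in-N(v)$ generates a continuous semigroup $\Phi(t)$ of nonexpansive maps on $\operatorname{cl}\operatorname{dom}N$, whose stationary points are the zeros of $N$.

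(ii) For $v\in\operatorname{cl}\operatorname{dom}N$, we have $(I+\theta N)^{-\lceil t/\theta\rceil}v\to\Phi(t)v$ as $\theta\downarrow0$, uniformly for bounded $t$.

(iii) If $I-\rho N$ is an everywhere defined nonexpansive map, then
$$\|(I-\rho N)^kv-\Phi(t)v\|\le\big(\rho\sqrt k+|t-\rho k|\big)\|N(v)\|.$$

## 3 Asymptotic effect of relaxation

### 3.1 A common descent inequality

A *method* is (1.2) or (1.3) with fixed parameters, and a *run* is a sequence that it generates. Put $\mathcal H(\sigma,\mathcal S,\mathcal T):=\operatorname{Diag}(\mathcal S,\ \mathcal T+\sigma\mathcal B\mathcal B^*,\ \sigma^{-1}I)$. We attach to each method a *speed* $\chi$ and a *metric* $\mathcal H$:
$$\begin{array}{lll}
\text{p-GADMM:}&\chi=\rho,&\mathcal H=\mathcal H(\sigma,\mathcal S,\mathcal T),\\
\text{sPADMM:}&\chi=\sqrt\tau,&\mathcal H=\mathcal H(\sqrt\tau\,\sigma,\sqrt\tau\,\mathcal S,\sqrt\tau\,\mathcal T).
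\end{array}$$

The next result recasts the proximal point form of (1.3) from [18] and the Lyapunov analysis of (1.2) from [8, 12]. We need it at all points of $\operatorname{gph}F$, and not only at KKT points.

**Proposition 3.1.** For each method there are $\mathcal Q\succeq0$ and $L>0$ with the following properties.

(i) $\|w\|_{\mathcal Q}^2=\chi^{-1}\|w\|_{\mathcal H}^2$ whenever $\langle x,\mathcal B^*z\rangle=0$.

(ii) For $(a,b),(a',b')\in\operatorname{gph}F$,
$$\|a-a'\|\le L\big(\|a-a'\|_{\mathcal Q}+\|b-b'\|\big).\tag{3.1}$$

(iii) Every run admits points $u^k,\nu^k$ and numbers $\delta_k,e_k\ge0$ such that $\varphi_k(a):=\|\nu^k-a\|_{\mathcal Q}^2+e_k$ satisfies, for all $(a,b)\in\operatorname{gph}F$ and $k\ge2$,
$$\varphi_k(a)+\delta_k^2\le\varphi_{k-1}(a)-2\langle b,u^k-a\rangle,\tag{3.2}$$
$$\operatorname{dist}(0,F(u^k))+\|w^k-u^k\|+\varphi_k(u^k)^{1/2}\le L\delta_k,\tag{3.3}$$
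$$\varphi_1(a)^{1/2}\le L\big(\|w^0-a\|+\|b\|\big).\tag{3.4}$$

*Proof.* For (1.3), define $\mathcal M\succeq0$ by
$$\|w\|_{\mathcal M}^2=\|y\|_{\mathcal S}^2+\|z\|_{\mathcal T}^2+\sigma^{-1}\|x-\sigma\mathcal B^*z\|^2=\|w\|_{\mathcal H}^2-2\langle x,\mathcal B^*z\rangle.$$
The optimality conditions of the subproblems and the multiplier update read
$$\mathcal M(\tilde w^k-w^k)\in F(w^k).\tag{3.5}$$
Monotonicity then gives
$$\|\tilde w^{k+1}-a\|_{\mathcal M}^2\le\|\tilde w^k-a\|_{\mathcal M}^2-2\rho\langle b,w^k-a\rangle-\rho(2-\rho)\|\tilde w^k-w^k\|_{\mathcal M}^2 .$$
Thus (i), (3.2) and (3.3) hold with $\mathcal Q=\mathcal M/\rho$, $u^k=w^k$, $\nu^k=\tilde w^{k+1}$, $e_k=0$ and $\delta_k^2=(2-\rho)\|\tilde w^k-w^k\|^2_{\mathcal M}$.

For (1.2), take $\mathcal Q=\mathcal H/\chi=\operatorname{Diag}(\mathcal S,\mathcal T+\sigma\mathcal B\mathcal B^*,(\tau\sigma)^{-1}I)$ and $\nu^k=w^k$. Write $\Delta y^k=y^k-y^{k-1}$, $\Delta z^k=z^k-z^{k-1}$ and $\pi^k=\mathcal A^*y^k+\mathcal B^*z^k-c$. Set
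$$u^k=(y^k,\ z^k,\ x^{k-1}-\sigma\pi^k+\sigma\mathcal B^*\Delta z^k),\qquad b^k=(-\mathcal S\Delta y^k,\ -(\mathcal T+\sigma\mathcal B\mathcal B^*)\Delta z^k,\ \pi^k).$$
Then $b^k\in F(u^k)$, and expanding squares gives
$$\begin{aligned}2\langle b^k,u^k-a\rangle={}&\|w^{k-1}-a\|_{\mathcal Q}^2-\|w^k-a\|_{\mathcal Q}^2-\|\Delta y^k\|_{\mathcal S}^2-\|\Delta z^k\|^2_{\mathcal T+\sigma\mathcal B\mathcal B^*}\\&-(2-\tau)\sigma\|\pi^k\|^2+2\sigma\langle\pi^k,\mathcal B^*\Delta z^k\rangle.\end{aligned}$$
The range of $\tau$ allows us to fix $\mu$ with $(1-\tau)^2<\mu<2-\tau$. We have $\mathcal B(x^{k-1}-\sigma\pi^k)-\mathcal T\Delta z^k\in\partial g(z^k)$. Monotonicity between steps $k-1$ and $k$, followed by Young's inequality, yields
$$2\sigma\langle\pi^k,\mathcal B^*\Delta z^k\rangle\le\mu\sigma\|\pi^{k-1}\|^2+\tfrac{(1-\tau)^2}{\mu}\sigma\|\mathcal B^*\Delta z^k\|^2+\|\Delta z^{k-1}\|_{\mathcal T}^2-\|\Delta z^k\|_{\mathcal T}^2 .$$
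Since $\langle b^k-b,u^k-a\rangle\ge0$, we obtain (3.2) with $e_k=\mu\sigma\|\pi^k\|^2+\|\Delta z^k\|_{\mathcal T}^2$ and
$$\delta_k^2=\|\Delta y^k\|_{\mathcal S}^2+\|\Delta z^k\|_{\mathcal T}^2+\big(1-\tfrac{(1-\tau)^2}\mu\big)\sigma\|\mathcal B^*\Delta z^k\|^2+(2-\tau-\mu)\sigma\|\pi^k\|^2 .$$
These formulas also give (3.3).

For both methods, the form $\|w\|_{\mathcal H}^2+\|\mathcal A^*y+\mathcal B^*z\|^2$ is positive definite. In the notation of Lemma 2.1 we therefore have $\|w\|^2\le C(\|w\|_{\mathcal Q}^2+\beta^2+\beta\|w\|)$, which implies (3.1).

Finally, write $b=(b_y,b_z,b_x)$. The point $a$ is a KKT point for the data $f-\langle b_y,\cdot\rangle$, $g-\langle b_z,\cdot\rangle$, $c+b_x$, so one step for these data leaves $a$ fixed. By strong convexity of the subproblems, a step is Lipschitz jointly in its starting point and in $b$. Hence $w^1-a=O(\|w^0-a\|+\|b\|)$, and (3.4) follows. ∎

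We will often use the triangle inequalities
$$\big|\varphi_k(a)^{1/2}-\varphi_k(a')^{1/2}\big|\le\|a-a'\|_{\mathcal Q}\le\varphi_k(a)^{1/2}+\varphi_k(a')^{1/2}.\tag{3.6}$$
For $\bar w\in\Omega$ and $r_k:=\varphi_k(\bar w)^{1/2}$, (3.1)–(3.3) give
$$r_k^2+\delta_k^2\le r_{k-1}^2,\qquad\|u^k-\bar w\|+\|w^k-\bar w\|\le Cr_{k-1}.\tag{3.7}$$
In particular, $\delta_k\to0$ and $\{u^k\}$ has a cluster point in $\Omega$. Taking it as $\bar w$ gives $r_k\to0$ and $w^k\to\bar w$, the known global convergence.

### 3.2 Limit flows

Fix $\bar w\in\Omega$ and move the origin of $\mathcal W$ to $\bar w$. For rational $q\ge1$ and $s>0$, the operator $F_{q,s}(w):=s^{-q}F(sw)$ is maximal monotone and has a zero at the origin. For each $v$, the curve $s\mapsto(I+F_{q,s})^{-1}v$ is bounded and semialgebraic, so it converges as $s\downarrow0$. The limit map is firmly nonexpansive, hence the resolvent of a maximal monotone operator $F_q$.

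Parametrizing the graphs by their resolvents shows that they converge:

- every $(a,b)\in\operatorname{gph}F_q$ is a limit, as $s\downarrow0$, of points $(a_s,b_s)\in\operatorname{gph}F_{q,s}$;
- every limit of points of $\operatorname{gph}F_{q,s}$ along a sequence $s\downarrow0$ lies in $\operatorname{gph}F_q$.

Consequently $F_q(\lambda w)=\lambda^qF_q(w)$ for $\lambda>0$.

**Lemma 3.1.** There are $m\ge0$, rationals $1=p_0<p_1<\dots<p_m$ and closed convex cones $K_1\supsetneq\dots\supsetneq K_{m+1}$, independent of the method, such that
$$F_{p_i}^{-1}(0)=K_{i+1}\quad(0\le i\le m),\qquad\operatorname{cl}\operatorname{dom}F_{p_i}=K_i\quad(1\le i\le m),$$
and $\operatorname{dist}(v,\Omega)=o(\|v\|)$ as $v\to0$ in $K_{m+1}$. On the subspace $V:=K_1-K_1$, the form $\|\cdot\|_{\mathcal Q}^2$ is positive definite and equals $\chi^{-1}\|\cdot\|_{\mathcal H}^2$.

*Proof.* Apply Proposition 2.1(ii) to
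$$h(v,\eta,s):=\min\big\{1,\ \inf\{\|b\|:\ b\in F(a),\ \|a-sv\|\le\eta s\}\big\}.$$
Let $p_1<\dots<p_m$ be the elements of $P$ larger than $1$, and put $K_{i+1}:=F_{p_i}^{-1}(0)$. Since $F_{p_{i-1},s}=s^{p_i-p_{i-1}}F_{p_i,s}$, graph convergence gives $\operatorname{dom}F_{p_i}\subset K_i$.

Conversely, let $v\in K_i$ and $\eta>0$. Then $h(v,\eta,s)=o(s^{p_{i-1}})$. If $i\le m$, this forces $h=O(s^{p_i})$, and a limit point supplies an element of $\operatorname{dom}F_{p_i}$ within distance $\eta$ of $v$. If $i=m+1$, it forces $h=0$ for small $s$, so $\operatorname{dist}(sv,\Omega)\le\eta s$. Thus $\operatorname{dist}(sv,\Omega)/s\to0$, uniformly for bounded $v\in K_{m+1}$ because this quotient is $1$-Lipschitz in $v$. Discarding each $p_i$ with $K_{i+1}=K_i$ makes the inclusions strict.

For $v,v'\in K_1=F_1^{-1}(0)$ and $w=v-v'$, pass to the limit in Lemma 2.1 and in (3.1). This gives $\langle x,\mathcal B^*z\rangle=0$ and $\|w\|\le L\|w\|_{\mathcal Q}$. Proposition 3.1(i) completes the proof. ∎

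For $1\le i\le m$ define $N_i(a):=\{d\in V:\ \mathcal Qd\in F_{p_i}(a)\}$.

**Lemma 3.2.** The operator $N_i$ is maximal monotone on $(V,\langle\cdot,\cdot\rangle_{\mathcal Q})$, with the same domain and zeros as $F_{p_i}$. Its semigroup on $K_i$ has the form $\Phi_i(t)=\Psi_i(\chi t)$, where $\Psi_i$ depends on the method only through $\mathcal H$. Moreover,
$$\Phi_i(t)(\lambda v)=\lambda\,\Phi_i(\lambda^{p_i-1}t)v\qquad(\lambda>0),\tag{3.8}$$
and every trajectory $\Phi_i(t)v$ converges to a point of $K_{i+1}$.

*Proof.* As $\operatorname{dom}F_{p_i}\subset V$, maximality gives $F_{p_i}(a)+V^\perp=F_{p_i}(a)$. Each vector of $\mathcal W$ is congruent modulo $V^\perp$ to $\mathcal Qd$ for exactly one $d\in V$. Hence the domain, the zeros and maximal monotonicity pass from $F_{p_i}$ to $N_i$. By Lemma 3.1, $\mathcal Qd-\chi^{-1}\mathcal Hd\in V^\perp$ for $d\in V$. So $N_i/\chi$ depends only on $\mathcal H$. Homogeneity gives (3.8).

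The last claim uses the scaling argument of Bénilan & Crandall [1]. For $\lambda\ge1$, (3.8) and nonexpansiveness give
$$\|\Phi_i(\lambda^{p_i-1}t)v-\Phi_i(t)v\|_{\mathcal Q}\le2(\lambda-1)\|v\|_{\mathcal Q}.$$
Because $p_i>1$, it follows that $\Phi_i(t+t')v-\Phi_i(t)v\to0$ as $t\to\infty$, for each fixed $t'\ge0$. Every cluster point of the bounded trajectory is therefore stationary. The distance to such a point is nonincreasing, so the trajectory converges to it. ∎

In the next two lemmas we consider a sequence of runs of one method, each with an index $k\ge1$ and a scale $s>0$, where $s\to0$. The symbols $o$ and $O$ refer to this sequence.

**Lemma 3.3.** Let $1\le i\le m$, $h:=s^{p_i-1}$, $v\in K_i$ and $v(t):=\Phi_i(t)v$. If $\varphi_k(sv)=o(s^2)$, then for every $T>0$, uniformly in $1\le n\le T/h$,
$$\varphi_{k+n}\big(s\,v(nh)\big)^{1/2}+\delta_{k+n}+\|w^{k+n}-s\,v(nh)\|=o(s).$$

*Proof.* We compare the run with the implicit Euler scheme by a double induction in the manner of Kobayashi [14]. Fix $\eta,\theta\in(0,1)$. Choose $(a_0,d_0)\in\operatorname{gph}N_i$ with $\|a_0-v\|_{\mathcal Q}\le\eta$, and put $\gamma=\|d_0\|_{\mathcal Q}$. For $1\le l\le\lceil T/\theta\rceil$ set
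$$a_l=(I+\theta N_i)^{-1}a_{l-1},\qquad d_l=(a_{l-1}-a_l)/\theta\in N_i(a_l).$$
Then $\|a_l-a_0\|_{\mathcal Q}\le l\theta\gamma$. For each $l\ge0$ choose $(a_{l,s},b_{l,s})\in\operatorname{gph}F_{p_i,s}$ tending to $(a_l,\mathcal Qd_l)$, and define
$$X_{n,l}:=s^{-2}\varphi_{k+n}(sa_{l,s}).$$

Let $\hat u_n,\hat\nu_n,\hat\delta_n$ denote $u^{k+n},\nu^{k+n},\delta_{k+n}$ divided by $s$. Since $r_k=O(s)$, (3.7) shows that $\|\hat u_n\|$ and $\|\hat\nu_n\|_{\mathcal Q}$ are uniformly bounded. Inequality (3.2) becomes
$$X_{n,l}+\hat\delta_n^2\le X_{n-1,l}-2h\langle d_l,\hat u_n-a_l\rangle_{\mathcal Q}+o(h).\tag{3.9}$$
By (3.3), replacing $\hat u_n$ with $\hat\nu_n$ costs at most $2hL\|d_l\|_{\mathcal Q}\hat\delta_n\le\hat\delta_n^2+O(h^2)$. Thus
$$X_{n,l}\le X_{n-1,l}-2h\langle d_l,\hat\nu_n-a_l\rangle_{\mathcal Q}+o(h).\tag{3.10}$$
For $l\ge1$, expanding a square gives $-2\theta\langle d_l,\hat\nu_n-a_l\rangle_{\mathcal Q}\le X_{n,l-1}-X_{n,l}+o(1)$. Therefore
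$$(\theta+h)X_{n,l}\le\theta X_{n-1,l}+hX_{n,l-1}+o(h).\tag{3.11}$$

On the boundary $n=0$, (3.6) gives $X_{0,l}\le2\eta^2+2\gamma^2(l\theta)^2+o(1)$. On the boundary $l=0$, summing (3.10) shows that $X^*:=\max_{n'\le n}X_{n',0}$ satisfies $X^*\le\eta^2+2nh\gamma\sqrt{X^*}+o(1)$. Hence $X_{n,0}\le2\eta^2+4\gamma^2(nh)^2+o(1)$.

The array $Y_{n,l}:=(nh-l\theta)^2+nh^2+l\theta^2$ satisfies $(\theta+h)Y_{n,l}=\theta Y_{n-1,l}+hY_{n,l-1}$. Choose $\epsilon\to0$ so that the boundary errors are at most $\epsilon$ and the error in (3.11) is at most $\theta h\epsilon$. Induction on $n+l$ yields
$$X_{n,l}\le2\eta^2+4\gamma^2Y_{n,l}+\epsilon(1+nh).$$

Now take $l=\lceil nh/\theta\rceil$. Then $X_{n,l}$ and $X_{n-1,l}$ are at most $2\eta^2+4\gamma^2(T+2)\theta+o(1)$. By (3.9), so is $\hat\delta_n^2$. By (3.1) and (3.3),
$$\|w^{k+n}/s-a_{l,s}\|\le C\big(X_{n,l}^{1/2}+\hat\delta_n\big)+o(1),$$
where $C$ depends only on $L$. Let first $s\to0$, then $\theta\to0$ using Proposition 2.2(ii), and finally $\eta\to0$. ∎

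**Lemma 3.4.** Let $1\le i\le m$ and $r_k=O(s)$. Along a subsequence there are $v\in K_i$ and integers $0\le n=o(s^{1-p_i})$ such that $\varphi_{k+n}(sv)=o(s^2)$.

*Proof.* For $i=1$, take integers $n_0\to\infty$ with $n_0=o(s^{1-p_1})$. By (3.7), some $1\le n\le n_0$ has $\delta_{k+n}=o(s)$, and $u^{k+n}/s\to v$ along a subsequence. By (3.3), $v\in F_1^{-1}(0)=K_1$ and $\varphi_{k+n}(sv)=o(s^2)$.

Suppose the claim holds for some $i<m$, and let $v'=\lim_{t\to\infty}\Phi_i(t)v\in K_{i+1}$. Lemma 3.3 holds for every fixed $T$, hence also when $T\to\infty$ slowly enough. Choose such $T$ with $Ts^{1-p_i}=o(s^{1-p_{i+1}})$. Then $n'=n+\lfloor Ts^{1-p_i}\rfloor$ satisfies $\varphi_{k+n'}(sv')=o(s^2)$. ∎

### 3.3 The exact worst-case error

**Theorem 3.1.** Suppose that $\Omega=\{\bar w\}$ and that $F^{-1}$ is not calm at $0$ for $\bar w$. Then there is a least exponent $p>1$ such that $\|w-\bar w\|^p\le C\operatorname{dist}(0,F(w))$ near $\bar w$ for some $C$. For every method and every bounded neighborhood $U$ of $\bar w$,
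$$E(k):=\sup_{w^0\in U}\|w^k-\bar w\|\ \sim\ \Gamma_{\mathcal H}\cdot(\chi k)^{-1/(p-1)}\qquad(k\to\infty).$$
The constant $\Gamma_{\mathcal H}\in(0,\infty)$ is independent of $U$ and depends on the method only through $\mathcal H$.

*Proof.* Let $\bar w=0$. By Lemma 3.1, $K_{m+1}=\{0\}$. The error bound holds with exponent $p_m$, since otherwise rescaling would give a unit vector in $F_{p_m}^{-1}(0)$. Failure of calmness thus gives $m\ge1$. As $\operatorname{dom}F_{p_m}\ne\{0\}$, no smaller exponent works, so $p=p_m$.

Put $\alpha=1/(p-1)$, $\Phi=\Phi_m$ and $\Gamma_{\mathcal H}:=\sup_{v\in K_m}\|\Psi_m(1)v\|$. By (3.8),
$$\sup_{v\in K_m}\|\Phi(t)v\|=\Gamma_{\mathcal H}\cdot(\chi t)^{-\alpha}\qquad(t>0).\tag{3.12}$$
Continuity at $t=0$ shows that $\Gamma_{\mathcal H}>0$.

*Step 1: the order.* The nonexpansive maps $\Phi(t)$ tend to $0$ pointwise, hence uniformly on bounded sets. Choose $T>0$ with $\|\Phi(T)v\|_{\mathcal Q}\le1/4$ for all $v\in K_m$ with $\|v\|_{\mathcal Q}\le1$. There is $s_0>0$ such that, for every run and every $s\le s_0$,
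$$r_k\le s\quad\Longrightarrow\quad r_{k+\lceil2Ts^{1-p}\rceil}\le s/2.\tag{3.13}$$
Indeed, apply Lemma 3.4 with $i=m$ to a sequence of counterexamples with $s\to0$. The resulting $v$ has $\|v\|_{\mathcal Q}\le1$ by (3.6). Lemma 3.3 then brings $r$ down to $s/4+o(s)$ within $(T+o(1))s^{1-p}$ steps, a contradiction.

For $w^0\in U$, (3.4) and (3.7) bound $r_1$, $\|u^k\|$ and $\sum_{k\ge2}\delta_k^2$ uniformly. Since $F$ has closed graph and only the zero $0$, (3.3) shows that $r_k\le s_0$ after a uniformly bounded number of steps. Summing (3.13) over $s=2^{-j}s_0$ gives $r_k\le Ck^{-\alpha}$, uniformly in $w^0\in U$.

*Step 2: the lower bound.* Put $s=k^{-\alpha}$, so that $h=s^{p-1}=1/k$. Given $(v,b)\in\operatorname{gph}F_p$, take $(a_s,b_s)\in\operatorname{gph}F_{p,s}$ tending to $(v,b)$. Start at $w^0=sa_s$, which lies in $U$ for large $k$. By (3.4) and (3.6), $\varphi_1(sv)=o(s^2)$, so Lemma 3.3 gives $w^k/s\to\Phi(1)v$. Such $v$ are dense in $K_m$. Hence $\liminf k^\alpha E(k)\ge\Gamma_{\mathcal H}\chi^{-\alpha}$, and Step 1 shows that $\Gamma_{\mathcal H}<\infty$.

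*Step 3: the upper bound.* Fix $\eta\in(0,1)$. Take any sequence of runs from $U$ with $k\to\infty$, and again put $s=k^{-\alpha}$. Step 1 gives $r_{\lceil\eta k\rceil}=O(s)$. By Lemma 3.4, along a subsequence, $\varphi_{k'}(sv)=o(s^2)$ for some $v\in K_m$ and $k'=(\eta+o(1))k$. Lemma 3.3 gives $w^k/s\to\Phi(1-\eta)v$. By (3.12),
$$\limsup_k k^\alpha E(k)\le\Gamma_{\mathcal H}\cdot(\chi(1-\eta))^{-\alpha}.$$
Let $\eta\to0$. ∎

Let $k(\varepsilon)$ be the first index from which $E(k)\le\varepsilon$ holds permanently. Theorem 3.1 says that $k(\varepsilon)\sim\chi^{-1}(\Gamma_{\mathcal H}/\varepsilon)^{p-1}$. Comparing methods with equal metrics gives the following.

**Corollary 1.** Under the hypotheses of Theorem 3.1, write $k^{\rm G}_{\rho}$ and $k^{\rm A}_{\tau}$ for the counts of (1.3) and (1.2). Then
$$\lim_{\varepsilon\downarrow0}\frac{k^{\rm G}_\rho(\varepsilon;\sigma,\mathcal S,\mathcal T)}{k^{\rm G}_1(\varepsilon;\sigma,\mathcal S,\mathcal T)}=\frac1\rho,\qquad
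\lim_{\varepsilon\downarrow0}\frac{k^{\rm G}_\rho(\varepsilon;\sqrt\tau\sigma,\sqrt\tau\mathcal S,\sqrt\tau\mathcal T)}{k^{\rm A}_\tau(\varepsilon;\sigma,\mathcal S,\mathcal T)}=\frac{\sqrt\tau}\rho .$$

So however (1.2) is tuned, the rescaled p-GADMM with any $\rho\in[1.273,2)$ is asymptotically faster on every such problem. For $\tau=1.618$ and $\rho=1.9$ it saves about one third of the iterations.

**Example 3.1.** In $\mathbb R^2$, take $f(y)=\frac14y_1^4+\frac34|y_2|^{4/3}$, let $g$ be the indicator of $\{z_2=0\}$, impose $y-z=0$, and set $\mathcal S=\mathcal T=0$. Here $m=1$ and $p=3$. The space $V$ has coordinates $u=y_1=z_1$ and $v=x_2$, all other entries being zero. The limit flows and errors are
$$\begin{array}{llll}
\text{p-GADMM:}&\dot u=-\rho u^3/\sigma,&\dot v=-\rho\sigma v^3,&E(k)^2\sim(2\sigma+\sigma^{-1})/(2\rho k),\\
\text{sPADMM:}&\dot u=-u^3/\sigma,&\dot v=-\tau\sigma v^3,&E(k)^2\sim(2\sigma+(\tau\sigma)^{-1})/(2k).
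\end{array}$$
Relaxation speeds up both variables, whereas $\tau$ speeds up only the multiplier. The best choices of $\sigma$ give $\sqrt2/(\rho k)$ and $\sqrt2/(\sqrt\tau k)$.

**Example 3.2.** Failure of calmness is essential. Keep the constraint and $\mathcal S=\mathcal T=0$, but let $f,g$ be indicators of two lines through the origin at angle $\vartheta\in(0,\pi/2)$. This problem is calm. In the variable $\tilde z+\tilde x/\sigma\in\mathbb R^2\cong\mathbb C$, (1.3) is multiplication by $1-\rho+\rho\cos\vartheta\,e^{\pm i\vartheta}$. The squared modulus of this number is $1-\rho(2-\rho)\sin^2\vartheta$, so $\rho=1$ is strictly best.

### 3.4 Arbitrary KKT sets

We now drop uniqueness. The first result concerns individual runs.

**Theorem 3.2.** Let $\{w^k\}$ be a run of a method with speed $\chi$ and metric $\mathcal H$, and let $\bar w$ be its limit. Exactly one of the following holds.

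(i) $r_k\to0$ Q-linearly, and hence $w^k\to\bar w$ R-linearly.

(ii) $\operatorname{dist}(w^k,\Omega)\asymp\|w^k-\bar w\|\asymp k^{-\alpha}$ for some rational $\alpha>0$.

In case (ii), take any method with the same metric and with speed $\chi'$. Let $\hat w^{k,n}$ be its $n$-th iterate when started at $w^k$. Then for every $\Lambda>0$,
$$\max_{2\le n\le\Lambda k}\big\|\hat w^{k,n}-w^{k+\lfloor n\chi'/\chi\rfloor}\big\|=o(k^{-\alpha}).\tag{3.14}$$

For instance, $n$ steps with relaxation factor $\rho$ reproduce $\rho n$ unrelaxed steps, up to an error negligible against the remaining distance to $\Omega$.

*Proof.* Let $\bar w=0$ and suppose that (i) fails. Then all $r_k$ are positive and $\limsup r_k/r_{k-1}=1$. Define
$$\omega_i(k):=\min_{v\in K_i}\varphi_k(v)^{1/2}/r_k\qquad(1\le i\le m+1).$$
By (3.6), the minimizers are $O(r_k)$. By (3.7), $\delta_k=o(r_k)$ along a subsequence, so (3.3) gives $\liminf\omega_1(k)=0$ as in Lemma 3.4.

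For $a\in\Omega$, the sequence $\varphi_k(a)$ is nonincreasing with limit $\|a\|_{\mathcal Q}^2$. By (3.6),
$$r_k\le2\varphi_k(a)^{1/2}\qquad(a\in\Omega).\tag{3.15}$$
With Lemma 3.1, this gives $\liminf\omega_{m+1}(k)\ge1/2$. Let $i\le m$ be the largest index with $\liminf\omega_i(k)=0$. Put $p=p_i$ and $\alpha=1/(p-1)$. We need two observations.

**(A)** *There is $c_1>0$ such that, for large $k$, $\omega_i(k)\le1/10$ implies $r_{k+n}\ge r_k/2$ for all $n\le c_1r_k^{1-p}$.*

Otherwise take counterexamples with $s=r_k\to0$ and $n=o(s^{1-p})$. As $\operatorname{dom}F_p$ is dense in $K_i$, along a subsequence there are bounded $(a_s,b_s)\in\operatorname{gph}F_{p,s}$ with $\varphi_k(sa_s)\le s^2/25$. By (3.2) and (3.7), $\varphi_{k+n}(sa_s)\le s^2/25+O(ns^{p+1})$. Then (3.6) gives $\|sa_s\|_{\mathcal Q}\ge4s/5$ and $r_{k+n}\ge3s/5-o(s)$, a contradiction.

**(B)** *Fix $c_2>0$. Then $\omega_i(k)\to0$ along the indices $k$ for which $r_{k-n}\le4r_k$ for some $n$ with $c_2r_k^{1-p}\le n<k$.*

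By monotonicity of $r_k$, we may take $n=\lceil c_2s^{1-p}\rceil$ with $s=r_k$. Apply Lemmas 3.4 and 3.3 from the index $k-n$. Every subsequence then has a further subsequence with $\varphi_k(s\Phi_i(c_2)v)=o(s^2)$ for some $v\in K_i$. This proves (B).

Choose a large $k_0$ with $\omega_i(k_0)\le1/10$, and set $k_{j+1}=k_j+\lfloor c_1r_{k_j}^{1-p}\rfloor$. By (A), and by (B) with $c_2=4^{1-p}c_1/2$, induction gives $r_{k_{j+1}}\ge r_{k_j}/2$ and $\omega_i(k_{j+1})\le1/10$ for all $j$. For $k_{j+1}\le k\le k_{j+2}$ we then have $r_{k_j}\le4r_k$ and $k-k_j\ge c_2r_k^{1-p}$. Therefore $\omega_i(k)\to0$ and $r_k\ge(c_2/k)^\alpha$ for large $k$.

Next, there is $T$ such that $r_{k+\lceil Tr_k^{1-p}\rceil}\le r_k/2$ for all large $k$. Otherwise take counterexamples with $k,T\to\infty$. Put $s=r_k$ and pass to a subsequence with $\varphi_k(sv)=o(s^2)$, $v\in K_i$. For each fixed $t>0$, Lemma 3.3 gives
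$$\omega_{i+1}\big(k+\lceil ts^{1-p}\rceil\big)\le2\operatorname{dist}_{\mathcal Q}(\Phi_i(t)v,K_{i+1})+o(1).$$
By Lemma 3.2, this contradicts the maximality of $i$. Summing the halving times yields $r_k\asymp k^{-\alpha}$.

Finally put $s=r_{k-1}$, so that $h=s^{p-1}\asymp1/k$. Every sequence $k\to\infty$ has a subsequence with $\varphi_{k-1}(sv)=o(s^2)$ for some $v\in K_i$. Along it, Lemma 3.3 gives $\delta_k=o(s)$ and
$$w^{k+n}=s\,\Psi_i(\chi nh)v+o(s)\qquad(0\le n=O(k)).$$
Now (3.3), (3.7) and (3.15) give (ii).

Apply (3.4) to the second method, with starting point $w^k$ and $a=u^k$. Its first Lyapunov function is then $o(s^2)$ at $sv$. By Lemma 3.3, $\hat w^{k,n}=s\,\Psi_i(\chi'nh)v+o(s)$ for $2\le n\le\Lambda k$, with the same $\Psi_i$. This proves (3.14). ∎

For a worst-case statement we must let the limit vary over $\Omega$, and a rescaling at one point no longer suffices. We restrict attention to (1.3), with $\sigma,\mathcal S,\mathcal T$ fixed.

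By (3.5), the map $\tilde w^k\mapsto\tilde w^k-w^k$ induces a semialgebraic map $G$ on the Euclidean space $\mathcal W/\ker\mathcal M$. Denote the norm of this space by $|\cdot|$. Monotonicity of $F$ gives
$$\langle G\xi-G\xi',\xi-\xi'\rangle\ge|G\xi-G\xi'|^2 ,\tag{3.16}$$
and the zero set of $G$ is the image of $\Omega$, again denoted by $\Omega$. The classes $\xi_k$ of $\tilde w^{k+1}$ satisfy $\xi_{k+1}=\xi_k-\rho G\xi_k$, and $I-\rho G$ is nonexpansive. Fix a closed ball $\mathbb B$ centered at a point of $\Omega$. It is invariant for every $\rho$.

**Lemma 3.5.** For each $\rho\in(0,2)$ there are $C,\gamma>0$ such that, for all $\xi_0\in\mathbb B$ and all integers $t\ge1$,
$$\sqrt t\,|G\xi_{2t}|\le Ct^{-\gamma}\big(\operatorname{dist}(\xi_0,\Omega)+1/t\big).$$

*Proof.* Put $s=t^{-1/2}$, $\epsilon=\operatorname{dist}(\xi_0,\Omega)+s^2$ and $d_k=G\xi_k$. The symbol $\lesssim$ hides constants independent of $t$ and $\xi_0$.

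*Step 1: moments of the run.* Let $a\in\Omega$ be nearest to $\xi_0$. From (3.16),
$$|\xi_{k+1}-a|^2\le|\xi_k-a|^2-\rho(2-\rho)\langle d_k,\xi_k-a\rangle,\qquad|d_{k+1}|^2\le|d_k|^2-\tfrac{2-\rho}\rho|d_{k+1}-d_k|^2 .$$
Thus $|\xi_k-a|\le\epsilon$ and $\sum|d_k|^2\le\sum\langle d_k,\xi_k-a\rangle\lesssim\epsilon^2$. It follows that $|d_k|\l\!\le C_0\epsilon s$ for $k\ge t$, and that $\sum_{k\ge t}|d_{k+1}-d_k|^2\lesssim\epsilon^2s^2$.

Let $\mathbb E$ denote the average over $t\le k<2t$, and put
$$\bar\xi=\mathbb E\xi,\qquad\bar d=\mathbb Ed=\frac{\xi_t-\xi_{2t}}{\rho t},\qquad e=\mathbb E\langle d-\bar d,\xi-\bar\xi\rangle.$$
Write the largest eigenvalue of the covariance of $d$ as $\lambda\epsilon^2s^2$, with unit eigenvector $\zeta$. Define weights of mean zero with values in $[-1,1]$, and their moments, by
$$\psi_1=\frac{\langle d-\bar d,\zeta\rangle}{2C_0\epsilon s},\qquad\psi_2=\frac{\langle\xi-\bar\xi,\zeta\rangle}{2\epsilon},\qquad a_j=\mathbb E\psi_j\xi,\qquad b_j=\mathbb E\psi_jd.$$
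For a suitable constant $C_1$,
$$s^2\le\epsilon\le C_1,\quad|a_j|\le C_1\epsilon,\quad|b_j|\le C_1\epsilon s,\quad|\bar d|\le C_1\epsilon s^2,\quad e\le C_1\epsilon^2s^2.\tag{3.17}$$

The number $\kappa:=\langle b_1,a_2\rangle/(\epsilon^2s)$ equals $\lambda\,\mathbb E\psi_2^2/C_0$. Summation by parts with $\rho d_k=\xi_k-\xi_{k+1}$, followed by the Cauchy–Schwarz inequality, gives
$$\lambda\epsilon^2\le\sum_{k=t}^{2t-1}\langle d_k,\zeta\rangle^2\lesssim\epsilon^2s+\epsilon^2(\mathbb E\psi_2^2)^{1/2}.$$
As $\lambda\lesssim1$, we get $\lambda^3\lesssim s^2+\kappa$. Moreover $t|d_{2t}|^2\le t\,\mathbb E|d|^2\lesssim\epsilon^2(\lambda+s^2)$. It remains to bound $\kappa$ by a constant times a positive power of $s$.

*Step 2: comparison of nearby scales.* Consider all finitely supported random triples $(\xi,\psi_1,\psi_2)\in\mathbb B\times[-1,1]^2$ with $\mathbb E\psi_j=0$, and put $d=G\xi$. Their moment tuples $(\bar\xi,\bar d,e,a_1,b_1,a_2,b_2)$ form a semialgebraic set, by Proposition 2.1(i). For two independent triples, $\mathbb E[(1\pm\psi_1\psi_2')\langle d-d',\xi-\xi'\rangle]\ge0$. Hence any two tuples satisfy
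$$|\langle b_1,a_2'\rangle+\langle a_1,b_2'\rangle|\le e+e'+\langle\bar d-\bar d',\bar\xi-\bar\xi'\rangle.\tag{3.18}$$

For real $s\in(0,1]$, let $\kappa^*(s)$ be the supremum of $\langle b_1,a_2\rangle/(\epsilon^2s)$ over all tuples and all $\epsilon$ obeying (3.17). This function is nonnegative, bounded and semialgebraic. By Proposition 2.1(ii), it suffices to show that $\kappa^*(s)\to0$.

Suppose not. Select such tuples and $\epsilon$ semialgebraically in $s$, with $\langle b_1,a_2\rangle\ge\kappa_0\epsilon^2s$ for a fixed $\kappa_0>0$. Then $\epsilon\asymp s^\beta$ for a rational $\beta$. Fix $\Lambda>0$, put $\eta=\Lambda s$, and let primes denote values at $s(1+\eta)$. Apply Proposition 2.1(iii) to the bounded curves $a_2/s^\beta$, $b_2/s^{\beta+1}$, $\bar d/s^{\beta+2}$ and $\bar\xi$. As $s\downarrow0$,
$$\begin{aligned}a_2'-a_2&=\eta\big(\beta a_2+o(\epsilon)\big),&\bar d'-\bar d&=O(\eta\epsilon s^2),\\ b_2'-b_2&=\eta\big((\beta+1)b_2+o(\epsilon s)\big),&\bar\xi'-\bar\xi&=o(\eta).\end{aligned}$$
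Since $s^2\le\epsilon$, the right side of (3.18) is at most $(2C_1+o(1))\epsilon^2s^2$. For two equal tuples, (3.18) gives $|\langle b_1,a_2\rangle+\langle a_1,b_2\rangle|\le2C_1\epsilon^2s^2$. Subtracting,
$$\eta\,\big|\beta\langle b_1,a_2\rangle+(\beta+1)\langle a_1,b_2\rangle+o(\epsilon^2s)\big|\le(4C_1+o(1))\epsilon^2s^2 .$$
The expression inside the absolute value is $-\langle b_1,a_2\rangle+o(\epsilon^2s)$. Therefore $\Lambda\kappa_0\le4C_1$, which is false for large $\Lambda$. ∎

Define the worst-case error $D_\rho(k):=\sup_{\xi_0\in\mathbb B}\operatorname{dist}_{\mathcal M}(\tilde w^{k+1},\Omega)$.

**Theorem 3.3.** For every $\alpha\in(0,1]$, the value
$$\limsup_{k\to\infty}\ (\rho k)^\alpha D_\rho(k)\ \in[0,\infty]$$
is independent of $\rho\in(0,2)$. If it is finite, the corresponding limit inferior is also independent of $\rho$. In particular, $D_1(k)\sim\Gamma k^{-\alpha}$ implies $D_\rho(k)\sim\Gamma(\rho k)^{-\alpha}$ for all $\rho$.

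*Proof.* Fix $\rho,\rho'\in(0,2)$ and $\eta\in(0,1/3)$. For large $k$ put $t=\lfloor\eta k\rfloor$ and $l=\lceil\rho(k-3t)/\rho'\rceil$. Given a $\rho$-run from $\mathbb B$, start a $\rho'$-run $\{\xi'_j\}$ at $\xi_{3t}\in\mathbb B$. Comparing both runs with the flow of $-G$ by Proposition 2.2(iii) gives $|\xi_k-\xi_l'|\le C\sqrt k\,|G\xi_{3t}|$. Lemma 3.5, applied from $\xi_t$, then yields
$$D_\rho(k)\le D_{\rho'}(l)+C_\eta k^{-\gamma}\big(D_\rho(t)+1/k\big).\tag{3.19}$$

Suppose that $D_{\rho'}(l)=O(l^{-\alpha})$. Starting from $D_\rho=O(1)$, finitely many applications of (3.19) give $D_\rho(k)=O(k^{-\alpha})$. The last term of (3.19) is then $o(k^{-\alpha})$.

Now $\rho'l/(\rho k)\to1-3\eta$, the values of $l$ have bounded gaps, and $D_{\rho'}$ is nonincreasing. So the upper and lower limits for $\rho$ are at most $(1-3\eta)^{-\alpha}$ times those for $\rho'$. Let $\eta\to0$ and exchange $\rho$ and $\rho'$. ∎

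## 4 Conclusion

Under calmness, over-relaxation can slow p-GADMM down. On a semialgebraic problem with a unique KKT point and no calmness, it always divides the asymptotic worst-case iteration count by $\rho$. A dual step-length $\tau$ divides it only by $\sqrt\tau$ at equal metric. Both laws persist along every sublinear run when the KKT point is not unique.

The results are asymptotic, and they concern the distance to the KKT set rather than the KKT residual. For non-unique KKT points, the worst-case law was proved only for p-GADMM and for orders $k^{-\alpha}$ with $\alpha\le1$. We do not know whether this last restriction is necessary.
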